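# On the Order Dependence of Rényi Polarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Liu and Ling showed that conditional Rényi entropy polarizes at each fixed order, and that a sub-channel can be noiseless at one order and completely noisy at another. We show how far this can go below order 1 when larger kernels are allowed. First, on suitable intervals of orders, every finite pattern of extremal states is exhibited, under some polarizing kernel, by a fraction of the sub-channels that is bounded below independently of the pattern. For the binary symmetric channel with crossover probability $p$, every compact subinterval of $(0,\frac32-\frac1{2(1-2p)^2})$ is suitable. Second, each compact interval in $(0,1)$ admits one kernel with the following property for all finite sources: almost every sub-channel that takes both extremal states on the interval alternates between them infinitely often, and fails to polarize on a set of orders of positive Hausdorff dimension. Independent random kernels of any large fixed size behave in the same way. For the erasure channel, neither phenomenon occurs on compact intervals above order 1. Our fixed kernels are not explicit, and the case of Arıkan's $2\times2$ kernel remains open.

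## I. Introduction

Polarization [1], [2] turns independent copies of a source into sub-channels that are almost noiseless or almost completely noisy. If noise is measured by Rényi entropy, every order gives its own classification of the sub-channels. How different can these classifications be? In particular, must two nearby orders classify most sub-channels alike?

A *finite source* is a pair $W=(X,Y)$ with $X\in\mathbb F_2$ and $Y$ finite-valued. Channels are regarded as sources with uniform input, and $\log$ has base 2.

**Definition 1** (conditional Rényi entropy [3]). For $\alpha>0$, $\alpha\ne1$,
$$H_\alpha(X|Y)=\frac1{1-\alpha}\log\frac{\sum_{x,y}P_{X,Y}(x,y)^\alpha}{\sum_yP_Y(y)^\alpha}.$$

For an invertible binary $N\times N$ matrix $G$, put $U^{1:N}=X^{1:N}G$. The $i$th sub-channel is the bit $U^i$ with side information $(Y^{1:N},U^{1:i-1})$.

**Definition 2** (polarization process). Let $K_1,K_2,\dots$ be invertible $\ell\times\ell$ matrices, called kernels. Put $W_0=W$, and let $W_n$ be a uniformly chosen sub-channel of $K_n$ applied to $\ell$ copies of $W_{n-1}$. Write $H_n(\alpha)$ for its conditional Rényi entropy. A kernel $K$ is *polarizing* if, when all $K_n=K$, the sequence $H_n(\alpha)$ tends almost surely to 0 or 1 for each finite source and each fixed $\alpha\in(0,1)$.

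Thus $W_n$ is a random sub-channel of a transform of length $N=\ell^n$, and probabilities are fractions of sub-channels. We say that a function has $k$ *switches* if it is alternately at most $1/4$ and at least $3/4$ at $k+1$ increasing points.

Zheng, Liu and Ling [4] proved polarization at each order for Arıkan's kernel, with limit 1 occurring with probability $H_\alpha(X|Y)$. Two orders therefore disagree on a fraction at least $|H_\alpha(X|Y)-H_\beta(X|Y)|$ of the sub-channels. They also constructed joint distributions on growing alphabets with one switch. Hirche [5] gave a second proof of their theorem through information combining. Vijay, Colmenarez and Lee [6] obtained monotonicity along integer orders for nested linear observations of independent bits, a setting that includes the sub-channels of a binary symmetric channel (BSC). The analogous alignment question for Shannon entropy and varying channels is treated in [7].

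In this paper we prove two results for orders below 1.

- **Arbitrary patterns (Theorem 1).** Take a small interval on which $H_\alpha(X|Y)$ is strictly monotone or, for a BSC with $p\le0.2$, any compact interval in an explicit range. Any finite pattern on it is realized, under a kernel depending on the pattern, by a fraction $c>0$ of the sub-channels. The constant $c$ depends neither on the number of orders nor on their spacing.
- **No simultaneous polarization (Theorem 2).** Fix $[a,b]\subset(0,1)$. Under a suitable fixed kernel, or large random kernels, almost every sub-channel with opposite limits at two orders in $[a,b]$ has $N^{\Omega(1)}$ switches. Its entropy has no limit on a set of orders of positive dimension.

The proofs rest on a linear NOT gate. The entropy of Definition 1 is known to increase under conditioning for some joint distributions (see [5, Table I]). We show that the theorem of [4] forces such an increase among linear forms in copies of *every* non-extremal source, at every order below 1. The resulting dynamics resembles the chaotic renormalization found by McKay, Berker and Kirkpatrick [8], who built competing interactions into their models.

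## II. Extremal States at Different Orders

### A. Basic Transformations

Fix $0<a<b<1$. The *state* of a source at order $\alpha$ is $w(\alpha)=(\alpha,\mu)$. Here $\mu$ is the law of the bias $m=|P(0|Y)-P(1|Y)|$ when $Y$ is drawn from the tilted distribution proportional to $P_Y^\alpha$.

Let $\mathcal S$ be the set of all pairs $(\alpha,\mu)$ with $\alpha\in[a,b]$ and $\mu$ a probability measure on $[0,1]$. It is compact under weak convergence. States with finite support are dense, and they are realized by mixtures of BSCs. The entropy is the continuous function
$$H(w)=\frac1{1-\alpha}\log\int\varphi_\alpha\,d\mu,\qquad \varphi_\alpha(m)=\Big(\frac{1+m}2\Big)^\alpha+\Big(\frac{1-m}2\Big)^\alpha .$$
It takes values in $[0,1]$. It equals 0 only for $\mu=\delta_1$ and 1 only for $\mu=\delta_0$. We denote these extremal states by $\mathbf 0$ and $\mathbf 1$, leaving the order implicit. With constants depending only on $a,b$,
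$$H(w)\asymp Z(w):=\int\Big(\frac{1-m}2\Big)^\alpha d\mu,\qquad 1-H(w)\asymp T(w):=\int m^2\,d\mu .\tag{1}$$
Indeed, $(1-2^{\alpha-1})q^\alpha\le\varphi_\alpha-1\le q^\alpha$ for $q=(1-m)/2$. The binomial series also gives $\frac{\alpha(1-\alpha)}2m^2\le2^{1-\alpha}-\varphi_\alpha\le m^2$.

A *gadget* $g=(U|V)$ consists of a linear form $U$ and a possibly empty list $V$ of linear forms on $\mathbb F_2^n$, all linearly independent. Applied to $n$ independent sources, it outputs the bit $U$ with side information $(V,Y^{1:n})$.

Suppose the inputs have states $(\alpha,\mu_j)$. Draw $m_j\sim\mu_j$ independently, and let $p_m$ be the law of independent bits with $p_m(x_j=1)=(1-m_j)/2$. Then the output state $(\alpha,\mu)$ is given by
$$\int\phi\,d\mu=\frac{\mathbb E\sum_vp_m(v)^\alpha\,\phi\big(|p_m(U=0|v)-p_m(U=1|v)|\big)}{\Phi_V(\alpha)},\qquad \Phi_V(t):=\mathbb E\sum_vp_m(v)^t .\tag{2}$$
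This holds because adding the most likely input vector only relabels the values of $U$ and $V$. Taking $\phi=\varphi_\alpha$ gives the output entropy
$$H(U|V)=\frac1{1-\alpha}\log\frac{\Phi_{V,U}(\alpha)}{\Phi_V(\alpha)} .\tag{3}$$

We use (2) as the definition for arbitrary input states of a common order, and write $g(w)$ when all inputs equal $w$. For continuous $\phi$, the sum in the numerator is continuous in $(\alpha,m)$, and the denominator is at least 1. Hence gadgets act continuously. Composing gadgets on disjoint inputs gives a gadget and composes their actions. This is clear for finite sources and follows in general by density.

The sub-channels of an invertible matrix are gadgets. By (3), their entropies add up to the sum of the input entropies. Conversely, every gadget on $n$ inputs can be completed to an invertible matrix of any size at least $n$. Independent side information does not change a state, so a block-diagonal matrix has the same gadgets as its blocks.

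Write $w\vee w'$ and $w\wedge w'$ for the outputs of $(X_1+X_2|\,)$ and $(X_2|X_1+X_2)$. By [4, Lemma 1] and density,
$$H(w\wedge w')\le\min\{H(w),H(w')\},\qquad H(w\vee w')\ge\max\{H(w),H(w')\}.$$
Conservation of entropy also gives
$$H(w\wedge w')\ge H(w)+H(w')-1,\qquad H(w\vee w')\le H(w)+H(w').$$
Thus $\wedge$ and $\vee$ act as AND and OR on nearly extremal entropies, and the errors at most add.

### B. Recursive Transformation

Let $G_N$ denote Arıkan's transform. Choose an invertible $\ell\times\ell$ matrix from some distribution, and then choose one of its gadgets uniformly. Call the resulting law *admissible* if each of the four gadgets of $G_4$ has positive probability. Examples come from $G_4$ itself, from any block-diagonal kernel $G\oplus G_4$, and from a uniform invertible matrix of size $\ell\ge4$.

Let $g_1,g_2,\dots$ be independent with an admissible law, and put $w_0=w$ and $w_n=g_n(w_{n-1})$. The first and last gadgets of $G_4$ are
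$$\mathrm{Par}=(X_1+\dots+X_4|\,),\qquad \mathrm{Rep}=(X_4|X_1+X_4,\,X_2+X_4,\,X_3+X_4).$$
They satisfy
$$T(\mathrm{Par}(w))=T(w)^4,\qquad Z(\mathrm{Rep}(w))\le8Z(w)^2 .\tag{4}$$
For the second bound, each of the eight values of $v$ leaves two complementary input vectors, and one of them has weight at least 2.

We first record the theorem of [4] in the generality that we need.

**Lemma 1.** For each $w\in\mathcal S$, the sequence $H(w_n)$ tends almost surely to 0 or 1, and the limit is 1 with probability $H(w)$. Moreover, almost surely there is no $w\in\mathcal S$ for which it has a limit in $(0,1)$.

*Proof.* Almost surely, runs of Par of every length occur arbitrarily late. Suppose $H(w_n)\to h>0$. By compactness, eventually $T(w_n)\le t$ for some $t<1$. After a late run of length $k$, (1) and (4) give $1-H(w_n)\le Ct^{4^k}$. Hence $h=1$. For fixed $w$, the sequence $H(w_n)$ is a bounded martingale, which gives the remaining claims. ∎

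Call a sequence of gadgets *$\eta$-trapping* if, for all $w\in\mathcal S$ and $\sigma\in\{0,1\}$,
$$|H(w)-\sigma|\le\eta\quad\Longrightarrow\quad|H(w_n)-\sigma|\le2^{-n-2}\ \text{ for all }n\ge0 .$$

**Lemma 2.** For an admissible law, the probability that $(g_n)$ is $\eta$-trapping tends to 1 as $\eta\to0$.

*Proof.* We use the bootstrapping argument of [1], [9]. Fix $\sigma$ and put $d_n=|H(w_n)-\sigma|$. Conservation gives $d_n\le\ell d_{n-1}$. By (1) and (4), $d_n\le Cd_{n-1}^2$ if $g_n$ is Rep (for $\sigma=0$) or Par (for $\sigma=1$). Put $\xi_n=C\delta$ in that case and $\xi_n=\ell$ otherwise. Choose $\delta\le1/4$ so small that $\mathbb E\log\xi_n<-1$.

By the strong law, $B=\sup_{n\ge0}2^n\xi_1\cdots\xi_n$ is finite almost surely. If $d_0\le\eta$ and $\eta B\le\delta$, induction gives $d_n\le\eta\,\xi_1\cdots\xi_n\le\delta2^{-n}$. The variable $B$ does not depend on $w$, so the lemma follows. ∎

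From now on, fix $\eta_0>0$ such that a random sequence of $G_4$-gadgets is $\eta_0$-trapping with probability at least $1/2$. Appending a long enough prefix of such a sequence *sharpens* accuracy $\eta_0$ to any desired accuracy, uniformly on $\mathcal S$.

### C. Reversing Two Entropies

The next lemma provides the NOT gate. In the notation $J(z;w)$, one *control* input has state $z$ and all other inputs have state $w$.

**Lemma 3.** If $w\in\mathcal S$ and $0<H(w)<1$, there are independent forms $V,V',U$ in copies of $w$ such that $H(U|V,V')>H(U|V)$. Consequently, the gadget $J=(U|V,\,V'+X_0)$, with control bit $X_0$, satisfies
$$H(J(\mathbf 0;w))>H(J(\mathbf 1;w)).$$

*Proof.* Write $w=(\alpha,\mu)$ and $h=H(w)$. Suppose that adding a form to the condition never increases the entropy.

Apply $G_N$ with $N=4^n$, and let $A$ be the set of indices whose sub-channels have entropy above $1/2$. By Lemma 1, both $|A|$ and the sum of these entropies equal $Nh+o(N)$. By our supposition, deleting the forms outside $A$ from the conditions cannot decrease these entropies. With $\Phi=\Phi_{U^A}$, equation (3) therefore gives
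$$\log\Phi(\alpha)\ge(1-\alpha)Nh-o(N).\tag{5}$$

Take $\beta\in(\alpha,1)$ and put $h'=\frac1{1-\beta}\log\int\varphi_\beta\,d\mu$, with the same measure $\mu$. Consider the single-letter variable $1/p_m(x)$, where $m\sim\mu$ and $x\sim p_m$. Its power means of exponents $1-\alpha$ and $1-\beta$ are $2^h$ and $2^{h'}$. It is not constant, because $w$ is not extremal. Hence $h'<h$.

Jensen's inequality and the subadditivity of $t\mapsto t^\beta$ give
$$\Phi(\alpha)\le2^{|A|(1-\alpha/\beta)}\,\Phi(\beta)^{\alpha/\beta},\qquad \Phi(\beta)\le2^{(1-\beta)Nh'} .$$
Combining these bounds with (5) and letting $N\to\infty$, we obtain
$$(1-\alpha)h\le\Big(1-\frac\alpha\beta\Big)h+\frac\alpha\beta(1-\beta)h'<(1-\alpha)h,$$
a contradiction.

Finally, $J$ has the output state of $(U|V,V')$ when its control is $\mathbf 0$, and that of $(U|V)$ when its control is $\mathbf 1$. ∎

For states $w,w'$, possibly of different orders, write $w\succ w'$ if $H(g(w))>H(g(w'))$ for some gadget $g$. The relations $w\succ w'$ and $w'\succ w$ may hold together.

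**Lemma 4.** Let $E_0,E_1\subset\mathcal S$ be nonempty and compact, with $w\succ w'$ for all $w\in E_1$ and $w'\in E_0$. For every $\eta>0$, some gadget $g$ satisfies $|H(g(w))-\sigma|\le\eta$ on $E_\sigma$ for $\sigma=0,1$.

*Proof.* We follow the lattice argument in the Stone–Weierstrass theorem [10]. Say that an ordered pair of sets $(E_1,E_0)$ is *split* if the conclusion holds for it.

Suppose $H(g(w))>H(g(w'))$. By Lemma 1, with positive probability one sequence of $G_4$-gadgets drives the first entropy to 1 and the second to 0. A finite prefix then achieves accuracy $\eta_0$ on neighborhoods of $w$ and $w'$. By sharpening, this pair of neighborhoods is split.

If $(A,B)$ and $(A,B')$ are split, then $\wedge$ shows that $(A,B\cup B')$ is split. By compactness of $E_0$, each $w\in E_1$ thus has a neighborhood $A_w$ with $(A_w,E_0)$ split. Cover $E_1$ by finitely many $A_w$ and combine their gadgets with $\vee$. ∎

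**Lemma 5.** For each $h\in(0,1)$ there is $\tau>0$ such that $w\succ w'$ whenever $w,w'\in\mathcal S$ have distinct entropies in $[h-\tau,h+\tau]$.

*Proof.* By compactness, it suffices to prove the conclusion near each pair $(z,z')$ with $H(z)=H(z')=h$.

(I) Suppose some gadget gives different entropies on $z$ and $z'$. Complete it to an invertible matrix. The total entropies for $z$ and $z'$ agree, so some gadget $g$ of this matrix has $H(g(z))>H(g(z'))$. This inequality persists near $(z,z')$.

(II) Suppose every gadget gives the same entropy on $z$ and $z'$. Take $J$ from Lemma 3 for $z$. Applying the supposition to $(U|V)$ gives $H(J(\mathbf 1;z'))=H(J(\mathbf 1;z))$. Hence, for $(w,w')$ near $(z,z')$,
$$H(J(\mathbf 0;w))>H(J(\mathbf 1;w')).$$
If $H(w)>H(w')$, the identity gadget proves $w\succ w'$. Otherwise $w'\succ w$, and Lemma 4 gives a gadget $\chi$ with $\chi(w)$ as close to $\mathbf 0$, and $\chi(w')$ as close to $\mathbf 1$, as we wish. The gadget $J(\chi(\cdot);\cdot)$ then proves $w\succ w'$. ∎

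### D. An Example: The Binary Symmetric Channel

For a good enough BSC, even distant orders can be reversed, using only $\vee$ and $\wedge$. Let $0<p<1/2$ and $m=1-2p$, so that $w(\alpha)=(\alpha,\delta_m)$. Put
$$\alpha^*(p)=\frac32-\frac1{2m^2}.$$
For example, $\alpha^*(0.2)=1/9$, $\alpha^*(0.1)>0.71$ and $\alpha^*(0.01)>0.97$.

**Proposition 1.** For this channel, $w(\alpha)\succ w(\beta)$ for all distinct $\alpha,\beta\in(0,\alpha^*(p))$.

*Proof.* Let $\alpha<\beta$. Then $H(w(\alpha))>H(w(\beta))$, so only $w(\beta)\succ w(\alpha)$ needs proof. By (2), at order $\beta$,
$$\begin{aligned}1-T(\delta_m\wedge\delta_t)&=(1-m^2)(1-t^2)\frac{(1+mt)^{\beta-2}+(1-mt)^{\beta-2}}{(1+mt)^\beta+(1-mt)^\beta}\\&=(1-m^2)\Big[1+\big((3-2\beta)m^2-1\big)t^2+O(t^4)\Big].\end{aligned}$$
Since $(3-2\beta)m^2>1$, we have $T(\delta_m\wedge\delta_t)<m^2$ for $t=m^k$ with $k$ large. Let $\pi_k$ be the parity of $k$ inputs, which has bias $m^k$.

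By Lemma 4, choose $\chi$ with output close to $\mathbf 1$ at order $\alpha$ and close to $\mathbf 0$ at order $\beta$. Put
$$g(w)=w\wedge\big(\pi_k(w)\vee\chi(w)\big).$$
Then $T(g(w(\alpha)))$ is close to $m^2$, and $T(g(w(\beta)))$ is close to $T(\delta_m\wedge\delta_t)$. For accurate enough $\chi$, the second value is the smaller. Appending $\pi_j$ raises both values to the power $j$. By (1), for large $j$ the resulting entropy is larger at $\beta$ than at $\alpha$. ∎

### E. Arbitrary Patterns on a Constant Fraction

**Theorem 1.** Let $W$ be a finite source and $I\subset(0,1)$ a nondegenerate compact interval. Assume one of the following:

- (a) $W$ is a BSC with $0<p<1/2$, and $I\subset(0,\alpha^*(p))$;
- (b) $H_\alpha(X|Y)$ is strictly monotone near some point of $(0,1)$, and $I$ is a sufficiently small neighborhood of that point.

Then there is $c=c(W,I)>0$ with the following property. For every $k$, all distinct $\alpha_1,\dots,\alpha_k\in I$ and all $\sigma_1,\dots,\sigma_k\in\{0,1\}$, some polarizing kernel satisfies
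$$\Pr\big[H_n(\alpha_j)\to\sigma_j\text{ for all }j\big]\ge c .$$

By analyticity, (b) applies at all but isolated points of $(0,1)$ unless $H_\alpha(X|Y)$ is constant.

Lemma 4 will produce one sub-channel with the required pattern, but at a cost that depends on the pattern. We remove this dependence by making the pattern reproduce itself.

We need a way to *combine* transforms. Take $r$ invertible transforms on disjoint inputs, each with $M$ marked outputs, and an invertible matrix $R$ of size $r+s$. For $i=1,\dots,M$, first list the unmarked outputs not yet listed that precede the $i$th marked output of each transform. Then list the result of applying $R$ to those $r$ marked outputs and $s$ fresh source bits. At the end, list the remaining outputs.

The combined transform is invertible. Before the $i$th use of $R$, the listed forms span exactly the earlier outputs of the $r$ transforms and the earlier fresh bits. Thus $R$ acts on the $i$th marked sub-channels and on $s$ copies of $W$. When the transforms are identical, all outputs are marked and $R=G_r$, we call this *applying $G_r$ across copies*.

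**Lemma 6.** Let $W$ be a finite source and $\alpha_0\in[a,b]$, with $0<H(w(\alpha_0))<1$. There is a neighborhood $O$ of $\alpha_0$ in $[a,b]$ such that the following holds for every small enough $\eta>0$. There are integers $r,s$ and an invertible matrix $R$ of size $r+s$ with $r+1$ designated sub-channels. Suppose that $\alpha\in O$ and $\sigma\in\{0,1\}$, that the first $r$ inputs have a common state $z$ of order $\alpha$ with $|H(z)-\sigma|\le\eta$, and that the other inputs have state $w(\alpha)$. Then every designated sub-channel has entropy within $\eta$ of $\sigma$.

*Proof.* Let $w=w(\alpha_0)$. Complete the gadget $J$ of Lemma 3 to an invertible matrix $Q$ with one control input and gadgets $Q_i$. Put
$$\Delta_i=H(Q_i(\mathbf 1;w))-H(Q_i(\mathbf 0;w)).$$
Conservation gives $\sum_i\Delta_i=1$, and one $\Delta_i$ is negative. Hence
$$D:=\sum_i\max\{\Delta_i,0\}>1 .$$
Choose $\theta<1$ with $\theta^2D>1$. Choose $\eta_1$ such that a random sequence of $G_4$-gadgets is $\eta_1$-trapping with probability at least $\theta$.

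Follow $Q_i$ by a random sequence of $G_4$-gadgets. By Lemma 1, with probability at least $\Delta_i$, the entropy tends to 1 for control $\mathbf 1$ and to 0 for control $\mathbf 0$. So for large $t$ there are at least $\theta D4^t$ pairs, each consisting of an index $i$ and a word of length $t$, that reproduce both control values with error less than $\eta_1$. By continuity and compactness, this remains true for all $\alpha$ in some neighborhood $O$ and all controls with $|H(z)-\sigma|\le\eta$, provided $\eta$ is small.

Choose $t'$ with $2^{-t'-2}\le\eta$. At least $\theta4^{t'}$ words of length $t'$ begin an $\eta_1$-trapping sequence. Put $r=4^{t+t'}$, and obtain $R$ by applying $G_r$ across copies of $Q$. It has $r$ control inputs, and at least $\theta^2Dr>r$ of its sub-channels are as required. ∎

*Proof of Theorem 1.* By Proposition 1 in case (a), and Lemma 5 in case (b), we have $w(\alpha)\succ w(\beta)$ for all distinct $\alpha,\beta\in I$. In both cases the source is non-extremal at every order, since the support of $\mu$ does not depend on $\alpha$. We now take $[a,b]=I$. By adding orders, we may assume that the pattern takes both values.

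(I) We first make the choices that do not depend on the pattern. Cover $I$ by nonempty compact sets $C_1,\dots,C_d$, where each $C_e$ lies in a relatively open set $O_e\ne I$ provided by Lemma 6. Choose $\eta\le\eta_0/(2d)$ small enough for all $d$ applications of that lemma, and obtain matrices $R_e$ with parameters $r_e,s_e$. By Lemma 4, choose gadgets $\chi_e$ whose output entropy is within $\eta$ of 1 on $C_e$ and within $\eta$ of 0 on $I\setminus O_e$.

(II) Fix $e$. We mark only outputs whose entropy is within $\eta$ of $\sigma_j$ at every $\alpha_j\in O_e$. Lemma 4 gives a transform with one marked output.

Given a transform of length $N$ with $M$ marked outputs, combine $r_e$ copies of it using $R_e$, and mark the designated outputs. This replaces $(N,M)$ by
$$\big(r_eN+s_eM,\ (r_e+1)M\big).$$
Under iteration, $N/M$ tends to $s_e$, whatever its initial value. We stop when $N/M\le s_e+1$.

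(III) By taking direct sums of copies, give the $d$ transforms from (II) the same number of marked outputs. Combine them using an invertible completion of the gadget
$$\bigvee_{e=1}^d\big(\chi_e(w)\wedge z_e\big),$$
where $z_e$ is a marked output of the $e$th transform.

If $\sigma_j=0$, every term has entropy at most $\eta$ at $\alpha_j$. If $\sigma_j=1$, a term with $\alpha_j\in C_e$ has entropy at least $1-2\eta$. The output therefore follows the whole pattern within $2d\eta\le\eta_0$. The size of this gadget was fixed in (I). Hence such outputs form a fraction at least $c_1>0$ of the combined transform, with $c_1$ independent of the pattern.

(IV) Apply $G_{4^t}$ across copies, where $t\ge1$ and $2^{-t-2}\le1/(2k)$. By the choice of $\eta_0$, a fraction at least $c_1/2$ of the outputs of the resulting matrix $G$ follow the pattern within $1/(2k)$.

The kernel $K=G\oplus G_4$ is polarizing by Lemma 1. Its first step selects such an output with probability at least $c_1/4$. Given this, Lemma 1 shows that each of the $k$ limits is wrong with probability at most $1/(2k)$. Thus $c=c_1/8$ suffices. ∎

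Even $k=2$ gives something new: arbitrarily close orders can disagree on a fraction $c$ of the sub-channels, although the difference of their entropies tends to zero.

### F. Failure of Simultaneous Polarization

We now use one kernel for all sources.

**Theorem 2.** For $0<a<b<1$ there is $\ell_0$ such that every $\ell\ge\ell_0$ admits a polarizing $\ell\times\ell$ kernel $K$ and a constant $\gamma>0$ with the following property. Let the $K_n$ either all equal $K$, or be independent uniform invertible $\ell\times\ell$ matrices. Almost surely, for every finite source and all $\alpha<\beta$ in $[a,b]$ at which $H_n$ tends to opposite extremal values:

1. the limit of $H_n$ alternates between 0 and 1 along arbitrarily long increasing sequences in $[\alpha,\beta]$;
2. for all large $n$, the function $H_n$ has at least $N^\gamma$ switches on $[\alpha,\beta]$, where $N=\ell^n$;
3. the orders in $[\alpha,\beta]$ at which $H_n$ has no limit form a closed set of Hausdorff dimension at least $\gamma$.

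*Proof.* (I) Apply Lemma 5 with $h=1/2$, and take $\tau<1/4$. Lemma 4 gives a single gadget $f$ such that, throughout $\mathcal S$,
$$H(w)=\tfrac12-\tau\ \Rightarrow\ H(f(w))\ge1-\eta_0,\qquad H(w)=\tfrac12+\tau\ \Rightarrow\ H(f(w))\le\eta_0 .\tag{6}$$
Let $\ell_0$ be four more than the number of inputs of $f$. Complete $f$ to a matrix $G$ of size $\ell-4$, and put $K=G\oplus G_4$.

In both settings of the theorem, the selected gadgets $g_n$ are independent with an admissible law that gives $f$ positive probability. We treat either law and take the smaller $\gamma$ at the end.

Choose $\eta$ such that $(g_n)$ is $\eta$-trapping with positive probability. Let $\omega$ be a word, of length $L$, that consists of $f$ followed by $G_4$-gadgets sharpening (6) to accuracy $\eta$. Call a multiple $t$ of $L$ a *folding time* if $(g_{t+1},\dots,g_{t+L})=\omega$ and the remaining sequence is $\eta$-trapping. By the ergodic theorem, almost surely the folding times $t_1<t_2<\cdots$ satisfy
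$$t_j/j\to\kappa$$
for a constant $\kappa\in(0,\infty)$. Fix a sequence with this property that also satisfies the last assertion of Lemma 1. These conditions do not involve the source.

(II) Let $\Omega_\sigma$ be the set of orders in $[a,b]$ at which $H_n\to\sigma$. At any point of $\Omega_\sigma$, we have $|H_{t_j+L}-\sigma|<\eta$ for large $j$. The same inequality holds nearby, so trapping shows that $\Omega_\sigma$ is relatively open. The complement $\Lambda$ of $\Omega_0\cup\Omega_1$ is therefore closed. By Lemma 1, it is exactly the set of orders with no limit.

Call a closed interval a *crossing at time $t$* if one endpoint is in $\Omega_0$, the other is in $\Omega_1$, and both entropies stay within $1/4$ of their limits for all $n\ge t$. The interval $[\alpha,\beta]$ is a crossing at some time $t_{j_0}$.

Consider a crossing at time $t_j$, and move from its $\Omega_0$ endpoint to its $\Omega_1$ endpoint. The continuous function $H_{t_j}$ takes the value $\frac12-\tau$ at some point $\alpha'$, and later the value $\frac12+\tau$ at some point $\alpha''$. By the definition of a folding time, $\alpha'\in\Omega_1$ and $\alpha''\in\Omega_0$. Their entropies stay within $1/4$ of these limits from time $t_j+L\le t_{j+1}$ on. Thus **every crossing at time $t_j$ divides into three crossings at time $t_{j+1}$**.

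Consequently, $[\alpha,\beta]$ divides into $3^{j-j_0}$ crossings at time $t_j$. This proves the first claim. It also proves the second, with $\gamma=1/(2\kappa\log\ell)$.

(III) At each division, keep only the two outer crossings. An infinite sequence of left and right choices defines a nested family of crossings. Each crossing meets $\Lambda$, by connectedness. By compactness, so does the intersection of the family. Reading the choices as binary digits therefore maps a subset of $\Lambda\cap[\alpha,\beta]$ onto $[0,1]$.

By Proposition 2 below, $|H_n'|\le C\ell^n$. So a crossing at time $t$ has length at least $\ell^{-t}/(2C)$. Two points whose choices first differ after $i$ common digits are separated by a middle crossing at time $t_{j_0+i+1}$. Their distance is therefore at least $c'\ell^{-2\kappa i}=c'2^{-i/\gamma}$, for some $c'>0$ independent of $i$. Their images are at distance at most $2^{-i}$. The map is thus Hölder with exponent $\gamma$, and its domain has dimension at least $\gamma$. ∎

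**Corollary 1.** For the kernels of Theorem 2 and any finite source, with probability at least $|H_a(X|Y)-H_b(X|Y)|$, polarization fails at uncountably many orders in $[a,b]$.

This follows by applying Lemma 1 at the orders $a$ and $b$. For the BSC, the bound can be made arbitrarily close to 1: fix $b$, then take $p$ small, and then take $a$ small.

## III. A Discussion on Upper Bounds

The following bound shows that the exponent in the switch count of Theorem 2 cannot exceed $1/2$.

**Proposition 2.** Fix a finite source and $[a,b]\subset(0,1)$. There is $C$ such that the entropy $h(\alpha)$ of any sub-channel of any invertible $N\times N$ matrix satisfies $|h'|\le CN$ on $[a,b]$ and $\int_a^b|h'|\le C\sqrt N$. In particular, $h$ has $O(\sqrt N)$ switches there.

*Proof.* Let $\mathbf Y$ be the side information of the sub-channel, and put $\psi(\alpha)=\ln\sum_{\mathbf y}P(\mathbf y)^\alpha$. Let $\mathbb E_\alpha$ denote expectation under the tilted law. Then $2^{(1-\alpha)h}=\mathbb E_\alpha\varphi_\alpha(m)$, and the derivative of this quantity is
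$$\mathbb E_\alpha\,\partial_\alpha\varphi_\alpha+\mathrm{Cov}_\alpha\big(\varphi_\alpha,\ln P(\mathbf Y)\big).$$
Both $\varphi_\alpha$ and $\partial_\alpha\varphi_\alpha$ are bounded, and $\psi''=\mathrm{Var}_\alpha\ln P(\mathbf Y)$. Hence $|h'|=O(1+\sqrt{\psi''})$.

On the support of $\mathbf Y$ we have $|\ln P|=O(N)$. So $\psi''=O(N^2)$ and $\int_a^b\psi''=\psi'(b)-\psi'(a)=O(N)$. The Cauchy–Schwarz inequality completes the proof. ∎

The restriction to orders below 1 also cannot be dropped, as the binary erasure channel (BEC) shows.

**Proposition 3.** Fix a BEC with erasure probability $\epsilon\in(0,1)$ and a compact interval in $(1,\infty)$. There is $C$ such that the sub-channel entropies $h_1,\dots,h_N$ of any invertible matrix satisfy $\frac1N\sum_i|h_i'(\alpha)|\le C$ on that interval.

*Proof.* For an erasure set $S$, let $\nu_i(S)$ be $|S|$ minus the rank of the first $i$ forms restricted to $S$. Put $\lambda=\ln\frac\epsilon{1-\epsilon}$ and $\rho=(\alpha-1)\ln2>0$. Definition 1 gives $\rho h_i=\Psi_{i-1}-\Psi_i$, where
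$$\Psi_i=\ln\sum_Se^{\alpha\lambda|S|+\rho\,\nu_i(S)}.$$
Let $\mathbb E_i$ denote expectation under the law proportional to these summands. Then
$$(\rho h_i)'=\lambda\big(\mathbb E_{i-1}|S|-\mathbb E_i|S|\big)+(\ln2)\big(\mathbb E_{i-1}\nu_{i-1}-\mathbb E_i\nu_i\big).\tag{7}$$

The FKG inequality [11] states that increasing functions are nonnegatively correlated under a log-supermodular law. It applies here because $\nu_i$ is supermodular and $\rho>0$. Moreover, $\nu_{i-1}-\nu_i$ is the indicator that the $i$th form is linearly independent of the earlier forms on $S$, and this indicator increases with $S$. Hence $\mathbb E_i\phi\le\mathbb E_{i-1}\phi$ for every increasing $\phi$.

Since $\nu_i$ is increasing and $\nu_i\le\nu_{i-1}$, both differences in (7) are nonnegative. Each telescopes over $i$ to at most $N$. Therefore $\sum_i|(\rho h_i)'|\le(|\lambda|+\ln2)N$, which implies the claim. ∎

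For this channel and such an interval, the fraction of sub-channels with $k$ switches is $O(1/k)$ under every transform. The conclusions of Theorems 1 and 2 both fail there.

## IV. Concluding Remarks

Below order 1, polarization at each fixed order does not imply polarization at all orders together. It also places no local restriction on the finite patterns of extremal states that occur with positive density, wherever the source entropy is strictly monotone.

Our fixed kernels come from compactness arguments, and we have not estimated $\ell_0$, $c$ or $\gamma$ beyond the bound of Proposition 2. We do not know whether Theorem 2 holds for Arıkan's $2\times2$ kernel, or whether a source other than an erasure channel admits a NOT gate at some order above 1.

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

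[2] S. B. Korada, E. Şaşoğlu, and R. Urbanke, "Polar codes: Characterization of exponent, bounds, and constructions," *IEEE Trans. Inf. Theory*, vol. 56, no. 12, 2010.

[3] P. Jizba and T. Arimitsu, "The world according to Rényi: Thermodynamics of multifractal systems," *Ann. Phys.*, vol. 312, no. 1, 2004.

[4] M. Zheng, L. Liu, and C. Ling, "On the polarization of Rényi entropy," arXiv:1907.06423, 2019.

[5] C. Hirche, "Rényi bounds on information combining," in *Proc. IEEE ISIT*, 2020; arXiv:2004.14408.

[6] A. Vijay, L. Colmenarez, and J. Y. Lee, "Hierarchy of Rényi coherent information in stabilizer codes," arXiv:2609.11930, 2026.

[7] J. M. Renes, D. Sutter, and S. H. Hassani, "Alignment of polarized sets," *IEEE J. Sel. Areas Commun.*, vol. 34, no. 2; arXiv:1411.7925.

[8] S. R. McKay, A. N. Berker, and S. Kirkpatrick, "Spin-glass behavior in frustrated Ising models with chaotic renormalization-group trajectories," *Phys. Rev. Lett.*, vol. 48, 1982.

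[9] E. Arıkan and E. Telatar, "On the rate of channel polarization," in *Proc. IEEE ISIT*, 2009.

[10] M. H. Stone, "The generalized Weierstrass approximation theorem," *Math. Mag.*, vol. 21, 1948.

[11] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Commun. Math. Phys.*, vol. 22, 1971.
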